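# Predicting failure of the full-Newton step infeasible interior-point algorithm for semidefinite optimization is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** The full-Newton step infeasible interior-point algorithm of Mansouri and Roos checks a proximity condition after each feasibility step. A violation proves that no optimal pair with zero duality gap is bounded by the starting point $\zeta I$. We ask whether one can tell from the data if a violation will ever occur, when the algorithm runs in exact arithmetic without a stopping tolerance. For linear optimization, it occurs within polynomially many iterations or never. For semidefinite optimization we show that the question is NP-hard, even with blocks of order at most two and a known optimal pair. If $\zeta$ is large enough, the barrier update $\theta=1/(5n)$ never causes a violation. In that case we show that the largest constant update with this property is NP-hard to approximate within a factor $n^{1/2-\alpha}$, for every fixed $\alpha>0$. The proofs relate the outcome of a feasibility step to second differences of an optimal value function, assuming bounded dual feasible regions.

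**Keywords** Semidefinite optimization · Infeasible interior-point method · Full-Newton step · NP-hardness

**Mathematics Subject Classifications (2020)** 90C22 · 90C51 · 90C60

## 1 Introduction

Infeasible interior-point methods (IIPMs) reduce the residuals and the duality gap of a primal-dual pair simultaneously. Roos [12] gave an IIPM for linear optimization (LO) that needs no line searches, and Mansouri and Roos [10] generalized it to semidefinite optimization (SDO). Their algorithm starts at $X=S=\zeta I$ and reduces the residuals by a factor $1-\theta$ per iteration, where $\theta=1/(5n)$ and $n$ is the order of the matrices. Later variants omit the centering steps [13] or choose $\theta$ adaptively [9].

The analysis in [10] assumes an optimal pair with zero duality gap and $X^*+S^*\preceq\zeta I$. The algorithm monitors this assumption by testing whether each feasibility step ends close to the central path of a perturbed problem. We call a failure of this test an *alarm*. An alarm refutes the assumption, but it is left open which instances that violate the assumption actually produce one.

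It is also observed in [10] that most iterations permit a much larger $\theta$. For LO, Roos [12] bounded the admissible update in terms of a condition number of the instance. Gu and Roos [8] showed that this number can attain the order of its worst-case bound. Tsuchiya et al. [15] used the optimal value of the perturbed problems to describe the limiting behavior of other IIPMs when strong duality fails. To our knowledge, the following question has not been considered: *given the instance, $\zeta$ and $\theta$, can one decide efficiently whether an alarm will ever occur?*

In this paper we show that LO and SDO give different answers. For LO and $\theta\le 1/(5\sqrt n)$, the outcome is known after a number of iterations that is polynomial in the input size and $1/\theta$. For SDO we prove two hardness results.

1. With the parameters of [10], it is NP-hard to decide whether an alarm ever occurs. The algorithm can run without alarm although $\zeta$ is too small by a factor $2^{n^{\Omega(1)}}$. It can also raise its first alarm after $2^{n^{\Omega(1)}}$ iterations.
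2. Suppose that $\zeta$ satisfies the assumption of [10], and fix $0<\alpha<1/4$. It is NP-hard to distinguish instances on which every $\theta\le n^{-1/2-\alpha}$ avoids an alarm from instances on which every $\theta\in[n^{-1+\alpha},1/5]$ causes one.

The exponents in the second result approach those of the feasible and the infeasible full-Newton step method. Both results concern guarantees that hold for all accuracies $\varepsilon>0$. For a single given $\varepsilon$ one can simply run the algorithm.

Several ingredients come from earlier work. Disser and Skutella [6] proved that predicting the behavior of the simplex method is NP-hard. Allamigeon et al. [1, 3] constructed central paths with exponentially many turns from recursions that are piecewise linear on a logarithmic scale. We use such a recursion to enumerate truth assignments. Their coefficients have exponential bit size. We avoid this with towers of geometric means [4], which also underlie Khachiyan's example [11] and semidefinite approximations of the logarithm [7]. Repeating a constraint to steer a central path is a device of Deza et al. [5]. Concave value functions are used to count iterations of feasible methods for LO in [2].

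Section 3 recalls the algorithm. In Section 4 we derive conditions for and against an alarm, and settle the linear case. Section 5 encodes a Boolean formula in a linear matrix inequality. The hardness results are proved in Section 6, and Section 7 contains some remarks.

## 2 Notations

We write $A\bullet B=\mathbf{Tr}(AB)$ for symmetric matrices, $\|\cdot\|$ for the Frobenius norm and $\succeq$ for the Löwner order. Given symmetric $A_1,\dots,A_m$, we put $\mathcal AX=(A_i\bullet X)_i$ and $\mathcal A^*y=\sum_i y_iA_i$. The all-one vector is $\mathbf 1$.

For a function $f$ of one variable, let

$$[f]_\gamma(\nu):=2f(\nu)-f((1+\gamma)\nu)-f((1-\gamma)\nu).$$

If $\gamma\le1/2$ and $f$ is twice continuously differentiable on $[\nu/2,3\nu/2]$, then

$$[f]_\gamma(\nu)\le\gamma^2\nu^2\max_{[\nu/2,\,3\nu/2]}|f''|. \tag{1}$$

A concave function has a *kink of size $J$* at a point if its left derivative there exceeds its right derivative by at least $J$.

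## 3 Preliminaries

### 3.1 The perturbed problems

We consider the pair

$$(P)\quad\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:C-\mathcal A^*y\succeq0\},$$

with rational data and linearly independent matrices $A_i$ of order $n$. Dividing $b$ and $C$ by $\zeta$ merely rescales the run, so we take $\zeta=1$. The starting point is then $(X,y,S)=(I,0,I)$, with residuals $r_b^0=b-\mathcal AI$ and $R_c^0=C-I$. The feasibility conditions of the perturbed problems are

$$\mathcal A(X-\nu I)=(1-\nu)b,\qquad S=S(\nu,y):=(1-\nu)C+\nu I-\mathcal A^*y,\qquad X,S\succeq0. \tag{2}$$

The barrier parameter equals $\nu$.

For $X,S\succ0$, let $P\succ0$ be the Nesterov–Todd scaling matrix, defined by $PSP=X$. Put $D=P^{1/2}$ and

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\nu}=\frac{DSD}{\sqrt\nu},\qquad \delta(X,S,\nu)=\tfrac12\|V^{-1}-V\|.$$

### 3.2 An iteration of the algorithm

Throughout, $0<\theta\le1/5$. An iteration starts from positive definite iterates that satisfy (2) and $\delta\le1/8$. By [10, Lemma 5.14],

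$$\rho^{-1}I\preceq V\preceq\rho I,\qquad\text{where }\rho=\frac{1+\sqrt{65}}8,\quad\rho^2<\frac43. \tag{3}$$

The feasibility step solves

$$\mathcal A\Delta X=\theta\nu r_b^0,\qquad \mathcal A^*\Delta y+\Delta S=\theta\nu R_c^0,\qquad \Delta X+P\Delta SP=\nu S^{-1}-X.$$

The scaled directions $D_X=D^{-1}\Delta XD^{-1}/\sqrt\nu$ and $D_S=D\Delta SD/\sqrt\nu$ satisfy

$$D_X+D_S=V^{-1}-V. \tag{4}$$

We say that the step *passes* if $X+\Delta X$ and $S+\Delta S$ are positive definite and

$$\delta(X+\Delta X,\,S+\Delta S,\,(1-\theta)\nu)\le1/\sqrt2.$$

Then $\nu$ is replaced by $(1-\theta)\nu$, and at most three centering steps restore $\delta\le1/8$. Otherwise there is an alarm. We call $\theta$ *safe* for the instance if all steps of the infinite run pass. By [10], $\theta=1/(5n)$ is safe if some optimal pair with zero duality gap satisfies $X^*+S^*\preceq I$.

If the data are block diagonal, so are all iterates. Indeed, each Newton system has a unique solution, and the block diagonal part of a solution is again a solution.

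**Lemma 3.1** (Lemma 5.10 in [10]) *If $\theta\le1/(2\sqrt n+2)$ and $\|D_X\|^2+\|D_S\|^2\le1$, then the step passes.*

The next lemma shows that the values of $\nu$ in a run cannot miss a kink.

**Lemma 3.2** *Let $f$ be concave on $(0,2]$, with a kink of size $J$ at $\hat\nu<1$. Then some $\nu=(1-\theta)^j$, with integer $j\ge0$, satisfies $|\nu-\hat\nu|\le\nu/8$ and $[f]_{3\theta/4}(\nu)\ge J\theta\nu/8$.*

*Proof* The power $\nu$ nearest to $\hat\nu$ satisfies $|\nu-\hat\nu|\le\theta\nu/(2-2\theta)\le5\theta\nu/8$. Since $f+J\max(\,\cdot-\hat\nu,0)$ is concave, we get $[f]_{3\theta/4}(\nu)\ge J(3\theta\nu/4-|\nu-\hat\nu|)$. □

## 4 An analysis of the test

### 4.1 A sufficient condition for passing

Define

$$\|Y\|_p=\frac{\|D^{-1}YD^{-1}\|}{\sqrt\nu},\qquad\|Z\|_d=\frac{\|DZD\|}{\sqrt\nu}.$$

By (3), every $H\succeq0$ satisfies $\|H\|\le\mathbf{Tr}\,H\le\rho\,V\bullet H$. Hence

$$\|Y\|_p\le\frac\rho\nu\,S\bullet Y,\qquad\|Z\|_d\le\frac\rho\nu\,X\bullet Z\qquad\text{for }Y,Z\succeq0. \tag{5}$$

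**Lemma 4.1** *Let $\theta\le1/(5\sqrt n)$. The step passes if there are symmetric matrices $Y,Z$ with*

$$\mathcal AY=\nu r_b^0,\qquad Z\in\nu R_c^0+\operatorname{range}\mathcal A^*,\qquad\theta^2\left(\|Y\|_p^2+\|Z\|_d^2\right)\le\tfrac14.$$

*Proof* Let $\Pi$ be the orthogonal projection onto $\{H:DA_iD\bullet H=0\text{ for all }i\}$, and let $\Pi^\perp$ be the complementary projection. Put $Q_1=\Pi^\perp D_X$ and $Q_2=\Pi D_S$. These are the corresponding projections of $\theta D^{-1}YD^{-1}/\sqrt\nu$ and $\theta DZD/\sqrt\nu$. They are orthogonal, so $\|Q_1-Q_2\|\le1/2$. By (4),

$$D_X=Q_1-Q_2+\Pi(V^{-1}-V),\qquad D_S=Q_2-Q_1+\Pi^\perp(V^{-1}-V).$$

Thus $(\|D_X\|^2+\|D_S\|^2)^{1/2}\le\sqrt2/2+2\delta<1$, and Lemma 3.1 applies. □

### 4.2 The linear case

The following proof uses estimates familiar from the local analysis of interior-point methods for LO; see, e.g., [16].

**Theorem 4.2** *There is a polynomial $q$ with the following property. If the data are diagonal and have bit size $L$, and $\theta\le1/(5\sqrt n)$, then an alarm occurs within $q(L)/\theta$ iterations or never.*

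*Proof* We use vector notation, with constraint matrix $A$ and initial dual residual $r_c^0$. The symbol $\Gamma$ denotes bounds of the form $2^{\operatorname{poly}(L)}$, which follow from the standard size estimates for linear systems [14].

Suppose that $(P)$ or $(D)$ is infeasible. The least $\nu\in[0,1]$ for which (2) is feasible is then positive. As the optimal value of an LO problem, it is at least $1/\Gamma$. No step to a smaller $\nu$ can pass, which proves the claim in this case.

Otherwise there is a strictly complementary optimal pair $(\bar x,\bar s)$ of polynomial bit size. Let $\mathcal B$ and $\mathcal N$ be the supports of $\bar x$ and $\bar s$. The vectors $x-\nu\mathbf 1-(1-\nu)\bar x$ and $s-\nu\mathbf 1-(1-\nu)\bar s$ are orthogonal, whence

$$(1-\nu)(x^T\bar s+s^T\bar x)\le x^Ts+\nu^2n+\nu\,\mathbf 1^T(\bar x+\bar s)\le\Gamma\nu.$$

For $\nu\le1/2$, the entries of $x_{\mathcal N}$ and $s_{\mathcal B}$ are therefore at most $\Gamma\nu$. By (3), those of $x_{\mathcal B}$ and $s_{\mathcal N}$ are at least $1/\Gamma$.

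Consider the two linear systems

$$Au=\nu r_b^0,\quad u_{\mathcal N}=-x_{\mathcal N};\qquad\qquad z\in\nu r_c^0+\operatorname{range}A^T,\quad z_{\mathcal B}=-s_{\mathcal B}.$$

They are solved by $\bar x-x$ and $\bar s-s$, respectively. Their right-hand sides have norm at most $\Gamma\nu$, so they also have solutions $u,z$ of norm at most $\Gamma\nu$. For $\nu\le2^{-\operatorname{poly}(L)}$ these solutions satisfy $|u|\le x$ and $|z|\le s$. Then $\|u\|_p^2+\|z\|_d^2\le2\rho^2n$, and the step passes by Lemma 4.1. □

### 4.3 The effect of the optimal value function

Assume that the data are block diagonal, with a leading block of order $r\le n$. We call this block the *core* and indicate it by the subscript $1$. Put

$$\mathcal D(\nu')=\{y':S_1(\nu',y')\succeq0\}.$$

We assume that $\mathcal A_1^*$ is injective and that, for some $B\ge r$,

$$\mathcal D(\nu')\ne\emptyset\quad\text{and}\quad\mathbf{Tr}\,S_1(\nu',y')\le B\qquad\text{for }0<\nu'\le2,\ y'\in\mathcal D(\nu'). \tag{6}$$

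The current iterates determine a vector $a$ and a concave function $\psi$:

$$a=\frac1\nu\mathcal A_1(X_1-\nu I),\qquad\psi(\nu')=\max\{a^Ty':y'\in\mathcal D(\nu')\}.$$

**Lemma 4.3** *Under these assumptions the following statements hold.*

(i) *$\psi(\nu)-a^Ty\le3B$.*

(ii) *If the step passes, then $[\psi]_{3\theta/4}(\nu)\le6B$.*

(iii) *Let $0<\gamma\le1/2$ and $[\psi]_\gamma(\nu)\le B$. Let $y^\pm$ attain $\psi((1\pm\gamma)\nu)$, and put $S^\pm=S((1\pm\gamma)\nu,y^\pm)$. Then*

$$Z:=\frac{S^--S^+}{2\gamma}\in\nu R_c^0+\operatorname{range}\mathcal A^*,\qquad\|Z_1\|_d\le\frac{3\rho B}\gamma.$$

*Proof* By the definition of $a$, there is an affine function $\Lambda$ such that

$$(X_1-\nu I)\bullet S_1(\nu',y')=\Lambda(\nu')-\nu a^Ty'\qquad\text{for all }\nu',y'. \tag{7}$$

Also, $X_1\bullet S_1\le\rho^2r\nu$ by (3).

(i) Let $\bar y$ attain $\psi(\nu)$ and put $\bar S_1=S_1(\nu,\bar y)$. Then

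$$\nu a^T(\bar y-y)=(X_1-\nu I)\bullet(S_1-\bar S_1)\le X_1\bullet S_1+\nu\mathbf{Tr}\,\bar S_1\le3B\nu.$$

(ii) We have $V+D_X\succ0$ and $V+D_S\succ0$. By (4) and (3), this gives

$$-V\prec D_S\prec V^{-1}\preceq\rho^2V.$$

Hence $S\pm\frac34\Delta S\succ0$, so that $y\pm\frac34\Delta y\in\mathcal D((1\mp\frac34\theta)\nu)$. The values of $\psi$ at these two parameters therefore sum to at least $2a^Ty$. Now apply (i).

(iii) The inclusion follows from (2). By (7),

$$(X_1-\nu I)\bullet(S_1^++S_1^--2S_1)=\nu a^T(2y-y^+-y^-)\le\nu B.$$

Thus $X_1\bullet(S_1^++S_1^-)\le\nu(2\rho^2r+3B)\le6B\nu$. Applying (5) to $S_1^+$ and $S_1^-$ completes the proof. □

When the data vanish outside the core, we obtain a criterion that does not involve the iterates.

**Theorem 4.4** *Assume (6). Suppose that $C$ and all $A_i$ vanish outside the core, and that $\mathcal A_1\hat X=b$ for some $\hat X$ with $-I\preceq\hat X\preceq I$. Put*

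$$v(\nu)=\max\{b^Ty:y\in\mathcal D(\nu)\},\qquad\Delta_\gamma(\nu)=\frac{1-\nu}\nu\,[v]_\gamma(\nu).$$

(a) *If $\Delta_{3\theta/4}(\nu)>6B$, the step from $\nu$ causes an alarm.*

(b) *If $\theta\le1/(5\sqrt n)$, $\gamma:=12B\theta\le1/2$ and $\Delta_\gamma(\nu)\le B$, the step from $\nu$ passes.*

*Proof* By (2), $a=(1-\nu)b/\nu$. So (a) follows from Lemma 4.3(ii).

For (b), let $Y$ equal $\nu(\hat X-I)$ on the core and zero elsewhere. Then $\mathcal AY=\nu r_b^0$, and (5) applied to $-Y$ gives $\|Y\|_p\le2\rho B$. Take $Z$ from Lemma 4.3(iii). Outside the core, $Z=-\nu I=-S$. Therefore

$$\theta^2\left(\|Y\|_p^2+\|Z\|_d^2\right)\le\rho^2\theta^2\left(4B^2+\frac{9B^2}{\gamma^2}+n\right)\le\frac43\left(\frac1{144}+\frac1{16}+\frac1{25}\right)<\frac14.$$

Lemma 4.1 applies. □

Thus the test responds to rapid changes in the slope of $v$. The slope itself may become arbitrarily large, provided that it grows slowly.

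## 5 Encoding a Boolean formula

Let $\Phi$ be a formula in conjunctive normal form, with nonempty clauses and variables $\xi_0,\dots,\xi_{d-1}$. We may assume that one of the variables occurs in no clause. We construct a matrix inequality whose value function has a kink exactly when $\Phi$ is satisfiable.

### 5.1 A piecewise linear network

Each node $j$ of the network carries a function $g_j(\sigma)\le\sigma$ of $\sigma\ge0$. There are two input nodes, with $g_\top=\sigma$ and $g_\bot=-\sigma$. The other nodes are *gates*. A gate computes the maximum or the minimum of two earlier nodes, or a *shift* of one earlier node $j'$:

$$g_j=\min(\sigma,\,g_{j'}+c),\qquad c=\pm2^k,\quad k\in\{0,1,2,\dots\}.$$

We denote a shift by $j'+c$, and call it *truncated* at $\sigma$ if $g_{j'}+c>\sigma$.

Let $\ell$ and $R$ be powers of two, to be fixed below. Define

$$e=\bot+\ell R/2,\qquad p_0=\top-\ell R,\qquad q_0=\bot+\ell R,$$

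and, for $i=1,\dots,d$,

$$p_i=\max(p_{i-1},q_{i-1})-2^{-i}R,\qquad q_i=\min(p_{i-1},q_{i-1})+2^{-i}R.$$

Represent the literal $\xi_i$ by $q_i$, its negation by $p_i$, and each clause by the minimum of its literals. Let $o'$ be the maximum of $e$ and all clauses. The output is $o=\max(o',p_d)$.

The number $N$ of nodes is linear in the size of $\Phi$, and $N\ge4d+6$. Let $\ell$ be the least power of two with $\ell\ge32N$, and put

$$B=32\ell^2,\qquad F=B^6,\qquad K=2^{\ell/2},\qquad R=K^2/F,\qquad T=2^{-d}R. \tag{8}$$

Then $\ell\ge512$, $R\ge2^{\ell/2}$ and $T\ge2^{\ell/4}\ge4\ell$. Every shift has $0\le k\le2\ell$.

**Lemma 5.1** *One has $g_o(\sigma)\ge0$ for $\sigma\le\ell R/2$. If $\Phi$ is unsatisfiable, this holds for all $\sigma\ge0$.*

*If $\Phi$ is satisfiable, there is a $\sigma_0$ with $|\sigma_0-\ell R|\le R-T$ such that, for $|\sigma-\sigma_0|\le1$:*

(i) *no shift is truncated, and $g_j+\sigma\ge T$ for every gate $j$;*

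(ii) *$|g_{p_i}-g_{q_i}|\ge T$ for $i<d$;*

(iii) *$g_{o'}\le1-T$ and $g_o=g_{p_d}=\sigma-\sigma_0$.*

*Proof* For $\sigma\le\ell R/2$ we have $g_o\ge g_e\ge0$. For larger $\sigma$, put

$$f_0=\sigma-\ell R,\qquad f_i=|f_{i-1}|-2^{-i}R.$$

Then $|f_i|\le\max(|f_0|,R)\le\sigma$. So no shift is truncated, and $g_{p_i}=f_i=-g_{q_i}$. Declare $\xi_i$ true if and only if $f_i>0$. Every false literal then has a nonnegative value. If $\Phi$ is unsatisfiable, some clause has only false literals, and hence $g_o\ge0$.

Now take a satisfying assignment, and put $\pi_i=1$ if $\xi_i$ is true and $\pi_i=-1$ otherwise. By means of the unused variable we arrange that $\prod_i\pi_i=1$. Define

$$c_d=0,\qquad c_{i-1}=\pi_{i-1}(c_i+2^{-i}R),\qquad\sigma_0=\ell R+c_0.$$

Backward induction gives $T\le\pi_ic_i\le2^{-i}R-T$ for $i<d$. Hence $f_i(\sigma_0)=c_i$.

Let $|\sigma-\sigma_0|\le1$. Each $f_i$ is $1$-Lipschitz, so $\pi_if_i\ge T-1$ for $i<d$. This proves (ii), and shows that $f_d$ has slope $\prod_i\pi_i=1$. Every clause has a true literal and thus a value at most $1-T$. Also $g_e\le-R$, and (iii) follows. Finally, (i) follows from $|f_i|\le R$, $\sigma\ge(\ell-1)R$ and $g_e+\sigma=\ell R/2$. □

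### 5.2 The matrix inequality

We use the block

$$M(\beta,\eta,x)=\begin{pmatrix}\beta&x-\beta\\x-\beta&\beta-2x+2\eta\end{pmatrix},\qquad\text{which is congruent to}\quad\begin{pmatrix}\beta&x\\x&2\eta\end{pmatrix}.$$

For $\beta,\eta\ge0$, it is positive semidefinite if and only if $x^2\le2\beta\eta$. Moreover, $M(1,1,1)=I$.

Put $z_\top=1$ and $z_\bot=\nu$. Each gate $j$ gets a variable $z_j$ and the following constraints.

- For $j=\max(j',j'')$, we require $z_{j'}+z_{j''}-z_j\ge0$.
- For $j=\min(j',j'')$, we require $z_{j'}+\nu-z_j\ge0$ and $z_{j''}+\nu-z_j\ge0$.
- For $j=j'+c$ with $|c|=2^k$, we introduce new variables $x_0,\dots,x_k$ and require

$$2z_{j'}-x_0\ge0,\qquad M(z_j,x_{i-1},x_i)\succeq0\quad(1\le i\le k),\qquad x_k-2^{1-c/|c|}(z_j-\nu)\ge0.$$

With $\bar k=\log_2R$, we add variables $u_0,\dots,u_{\bar k}$ and the constraints

$$2z_o-u_0\ge0,\qquad M(\nu,1,u_0)\succeq0,\qquad M(\nu,u_{i-1},u_i)\succeq0\quad(1\le i\le\bar k). \tag{9}$$

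Each variable $x$ introduced so far is bounded by $x\ge0$ and $(4-x)/3\ge0$. We collect these variables in a vector $\mathbf z$. A last variable $t$ is constrained by

$$\nu+t\ge0,\qquad\begin{pmatrix}u_{\bar k}-t&t/K\\t/K&\nu-t/K^2\end{pmatrix}\succeq0. \tag{10}$$

Put $y=(\mathbf z-\nu\mathbf 1,t)$. The direct sum of all these blocks is affine in $(\nu,y)$ and equals $I$ at $(1,0)$. It therefore has the form

$$S_1(\nu,y)=(1-\nu)C_1+\nu I-\mathcal A_1^*y.$$

This is our core. It can be computed in polynomial time, and its order is $r\le(N+1)(8\ell+8)\le\ell^2$. Inspection of the blocks gives four further properties.

- The matrix $C_1$ is diagonal, with entries in $[0,2]$.
- The map $\mathcal A_1^*$ is injective, because every variable has its own lower bound.
- The point $\mathbf z=0$, $t=0$ is feasible for every $\nu\ge0$.
- At feasible points with $0<\nu\le2$, every diagonal entry is at most $12$.

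In particular, (6) holds, even with $12r$ in place of $B$.

By induction on $i$, the constraints of a shift imply $x_i\le2z_j^{1-2^{-i}}z_{j'}^{2^{-i}}$. Hence they imply

$$z_j-\nu\le z_j^{1-1/|c|}\,(2^cz_{j'})^{1/|c|}. \tag{11}$$

Conversely, if $z_j,z_{j'}\in(0,1]$ satisfy (11), then setting each $x_i$ equal to its bound satisfies all constraints of the shift.

### 5.3 The largest value of $u_0$

Let $\Psi(\nu)$ and $w(\nu)$ be the largest feasible values of $z_o$ and $u_0$, respectively. Both functions are concave. Since $u_1,\dots,u_{\bar k}$ and $t$ may be set to zero,

$$w(\nu)=\min\{\sqrt{2\nu},\,2\Psi(\nu)\},\qquad0<\nu\le2.$$

**Lemma 5.2** *One has $w(\nu)=\sqrt{2\nu}$ for $2^{-\ell R}\le\nu\le2$. If $\Phi$ is unsatisfiable, this holds on all of $(0,2]$.*

*If $\Phi$ is satisfiable, put $\nu_0=4^{-\sigma_0}$. Then there is a $\nu^*\in[2\nu_0,3\nu_0]$ at which $w(\nu^*)=\sqrt{2\nu^*}$ and $w$ has a kink of size $w(\nu^*)/(4\nu^*)$.*

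*Proof* For $1\le\nu\le2$, set all gate variables to one and all other variables to zero. This is feasible, so $\Psi\ge1$ and $w=\sqrt{2\nu}$.

For $\nu=4^{-\sigma}\le1$, put $\bar z_j=2^{g_j(\sigma)-\sigma}\in(0,1]$. These numbers have the prescribed values at the input nodes. They satisfy the maximum and minimum constraints, and also (11). Hence

$$\Psi(\nu)\ge2^{g_o(\sigma)}\sqrt\nu. \tag{12}$$

By Lemma 5.1, this proves the first two statements.

Let $\Phi$ be satisfiable and $|\sigma-\sigma_0|\le1$. Then $\nu\le2^{-T}\bar z_j$ for every gate $j$, by Lemma 5.1(i). Take any feasible point. Suppose that the variables of the predecessors of $j$ exceed their values $\bar z$ by a factor at most $\chi\ge1$. We bound $z_j$ for each type of gate.

- At a minimum gate, $z_j\le\chi(1+2^{-T})\bar z_j$.
- At a maximum gate, $z_j\le\chi\left(1+2^{-|g_{j'}-g_{j''}|}\right)\bar z_j$.
- At a shift, either $z_j\le\bar z_j$ or $\nu\le2^{-T}z_j$. In the second case (11) yields $z_j\le\chi(1-2^{-T})^{-|c|}\bar z_j$.

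Since $|c|\le2^{2\ell}$ and $T\ge4\ell$, each gate increases the factor $\chi$ by a factor at most $2$. By Lemma 5.1(ii), each gate used to compute $p_d$ increases it by a factor at most $\exp(2^{-\ell})$. With Lemma 5.1(iii) we obtain

$$z_o\le z_{p_d}+z_{o'}\le\left(\exp(N2^{-\ell})+2^{N+2-T}\right)2^{-\sigma_0}\le\tfrac98\,2^{-\sigma_0}.$$

Together with (12), this shows that

$$\sqrt{\nu_0}\le\Psi(\nu)\le\tfrac98\sqrt{\nu_0},\qquad\nu_0/4\le\nu\le4\nu_0.$$

By continuity, $2\Psi(\nu^*)=\sqrt{2\nu^*}$ for some $\nu^*\in[2\nu_0,3\nu_0]$. The left derivative of $w$ at $\nu^*$ is at least the derivative of $\sqrt{2\nu}$, which is $w(\nu^*)/(2\nu^*)$. The right derivative of $w$ is at most that of $2\Psi$. By concavity, the latter is at most

$$\frac{2\Psi(\nu^*)-2\Psi(\nu^*/2)}{\nu^*/2}\le\frac{\sqrt{\nu_0}}{2\nu^*}\le\frac{w(\nu^*)}{4\nu^*}.\qquad\square$$

## 6 Complexity

We complete the core to an SDO instance in two ways. In both, the kink of $w$ is amplified enough to cause an alarm, while the curvature of $\sqrt{2\nu}$ remains harmless.

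### 6.1 The case where $\zeta$ is too small

Take $n=B^4$, extend the matrices of the core by zeros, and let $b^Ty=t$.

Let $E$ and $E'$ be the matrices with a single entry $1$, at the diagonal positions of $\nu+t$ and $\nu-t/K^2$, respectively. Then $\hat X=-E$ satisfies the hypothesis of Theorem 4.4. Furthermore,

$$X^*=K^2E',\qquad y^*=0,\qquad S^*=C$$

are feasible for $(P)$ and $(D)$, and both objective values are zero.

By (9), the largest value of $u_{\bar k}$ is $\nu G$, where $G=2(w/(2\nu))^{1/R}$. The determinant in (10) equals $\nu u_{\bar k}-t(\nu+u_{\bar k}/K^2)$, and both diagonal entries are nonnegative when it vanishes. Consequently

$$v(\nu)=K^2\nu h,\qquad\text{where } h=\frac G{K^2+G}. \tag{13}$$

**Lemma 6.1** *On every interval where $w(\nu)=\sqrt{2\nu}$, one has $|v''(\nu)|\le F/(4\nu)$. If $\Phi$ is satisfiable, then $v$ has a kink of size $F/25$ at $\nu^*$.*

*Proof* On such an interval $G=2(2\nu)^{-1/(2R)}$, so that $\nu h'=-h(1-h)/(2R)$. Differentiating (13) twice gives

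$$\nu v''=-\frac F2\,h(1-h)\left(1-\frac{1-2h}{2R}\right),$$

which proves the first statement.

Write $\nu^*=4^{-\sigma^*}$. Then $|\sigma^*-\frac12-\ell R|\le R$. At $\nu^*$ we therefore have

$$G/K^2=2^{1+(\sigma^*-1/2)/R-\ell}\in[1,4],$$

and so $h(1-h)\ge4/25$. Formula (13) is a smooth function of $(\nu,w)$, whose partial derivative in $w$ is $F\nu h(1-h)/w$. Multiplying by the size of the kink in Lemma 5.2 gives the second statement. □

**Theorem 6.2** *For $\zeta=1$ and $\theta=1/(5n)$, it is NP-hard to decide whether the infinite run in exact arithmetic contains an alarm. This holds for instances with blocks of order at most two that are given together with an optimal pair with zero duality gap. More precisely, the above instance has the following properties.*

(a) *If $\Phi$ is unsatisfiable, every $\theta\le n^{-7/8}/9$ is safe, although every optimal solution of $(P)$ has trace at least $2^{n^{1/8}/6}$.*

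(b) *If $\Phi$ is satisfiable, no $\theta$ with $2400\,n^{-5/4}<\theta\le1/5$ is safe. For $\theta=1/(5n)$, at least $2^{n^{1/8}/12}$ steps pass before the alarm.*

*Proof* Since $n^{1/4}=B\ge2^{23}$, the value $1/(5n)$ lies in both ranges. So it suffices to prove (a) and (b). Note that $\ell\ge n^{1/8}/6$.

(a) We have $\theta\le B^{-7/2}/9$. Hence $\theta\le1/(5\sqrt n)$ and $\gamma=12B\theta\le1/2$. By (1) and Lemmas 5.2 and 6.1,

$$\Delta_\gamma(\nu)\le\gamma^2F/2=72B^8\theta^2\le B.$$

All steps pass by Theorem 4.4(b).

If $X$ is optimal for $(P)$ and $y\in\mathcal D(\nu)$, then $0\le X\bullet S(\nu,y)=\nu\mathbf{Tr}\,X-b^Ty$. Thus $\mathbf{Tr}\,X\ge v(\nu)/\nu$, which tends to $K^2=2^\ell$ as $\nu\to0$.

(b) Suppose that $\theta$ is safe. Apply Lemma 3.2 to the kink of $v$. The run reaches the resulting value $\nu$, which is less than $1/2$. There

$$\Delta_{3\theta/4}(\nu)\ge\frac1{2\nu}\cdot\frac F{25}\cdot\frac{\theta\nu}8=\frac{B^6\theta}{400}>6B,$$

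contrary to Theorem 4.4(a).

For $\theta=1/(5n)$, the argument for (a) still applies as long as $\nu\ge2^{1-\ell R}$, by Lemma 5.2. An iteration at most halves $\nu$, so at least $\ell R\ge2^{\ell/2}$ steps pass. □

### 6.2 The case where $\zeta$ is large enough. The choice of $\theta$

Fix $0<\alpha<1/4$ and take $n=(3500B)^{\lceil1/\alpha\rceil}$. Replace $C_1$ by $C_1/2$, put $b=0$, and append $W=n-r$ copies of the scalar block $u_0\ge0$. Here $u_0$ still denotes $\nu$ plus the corresponding coordinate of $y$. Note that $W\ge n/2>12B$.

The triple $(X^*,y^*,S^*)=(0,0,C)$ is optimal and satisfies $X^*+S^*\preceq I$. So the assumption of [10] holds.

With $\lambda=(1+\nu)/2$, the new core equals $\lambda S_1(\nu/\lambda,y/\lambda)$, where $S_1$ is the core of Section 5.2. Its trace at feasible points with $\nu\le2$ is at most $18r\le B$, so (6) holds. The feasible values of $u_0$ form the interval $[0,\bar w(\nu)]$, where

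$$\bar w(\nu)=\lambda\,w(\nu/\lambda).$$

By (2), the vector $a$ of Section 4.3 is $\kappa$ times the unit vector belonging to $u_0$, where $\kappa=\sum_{j>r}(X_{jj}/\nu-1)$. From (3) we get

$$\kappa\le\frac{4W}{3u_0},\qquad\text{and}\qquad\kappa\ge W\left(\frac3{4u_0}-1\right)\ge\frac W{4u_0}\quad\text{if }u_0\le\frac12. \tag{14}$$

Moreover, $[\psi]_\gamma=\max(\kappa,0)\,[\bar w]_\gamma$.

**Lemma 6.3** *If $\Phi$ is unsatisfiable, then every $\theta\le1/(14\sqrt{Bn})$ is safe.*

*Proof* By Lemma 5.2, $\bar w(\nu)=\sqrt{\nu+\nu^2}$. We first show that the iterates satisfy $u_0\ge\sqrt\nu/2$. Otherwise $u_0\le1/2$ and $\bar w(\nu)-u_0\ge u_0$. Lemma 4.3(i) and (14) would then give

$$3B\ge\kappa(\bar w(\nu)-u_0)\ge W/4,$$

a contradiction. It follows that $\kappa\le8n/(3\sqrt\nu)$.

Put $\gamma=\sqrt{B/(2n)}\le1/2$. Since $\bar w''=-1/(4\bar w^3)$, inequality (1) yields

$$[\psi]_\gamma(\nu)\le\frac{8n}{3\sqrt\nu}\cdot\frac{\gamma^2\nu^2}{4(\nu/2)^{3/2}}\le2n\gamma^2=B.$$

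Take $Z$ from Lemma 4.3(iii), so that $\|Z_1\|_d^2\le18\rho^2Bn$. If $\kappa\le0$, we choose both maximizers with $u_0=0$, and $Z$ vanishes outside the core. If $\kappa>0$, the diagonal entries of $Z$ outside the core have absolute value

$$\frac{\bar w((1+\gamma)\nu)-\bar w((1-\gamma)\nu)}{2\gamma}\le\nu\bar w'(\nu/2)\le2\bar w(\nu/2)\le2\sqrt\nu\le4u_0.$$

In both cases they contribute at most $16\rho^2n$ to $\|Z\|_d^2$.

Since $b=0$, the matrix $Y=-X$ satisfies $\mathcal AY=\nu r_b^0$, and $\|Y\|_p^2=\|V\|^2\le\rho^2n$. Altogether $\|Y\|_p^2+\|Z\|_d^2\le47Bn$. Every step passes by Lemma 4.1. □

**Lemma 6.4** *If $\Phi$ is satisfiable, then no $\theta\in[3500B/n,\,1/5]$ is safe.*

*Proof* Let $\hat\nu\le\nu^*$ be the value of $\nu$ at which $\nu/\lambda=\nu^*$. The derivative of $\nu/\lambda$ is $1/(2\lambda^2)$. By Lemma 5.2, the concave function $\bar w$ therefore has a kink at $\hat\nu$ of size

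$$\frac1{2\lambda\sqrt{8\nu^*}}\ge\frac1{\sqrt{32\hat\nu}}.$$

Suppose that $\theta$ is safe, and consider the iterates at the value $\nu$ given by Lemma 3.2. Then $32\hat\nu\le36\nu$ and $u_0\le\sqrt{2\nu}\le1/2$. By (14), $\kappa\ge W/(6\sqrt\nu)$. Hence

$$[\psi]_{3\theta/4}(\nu)\ge\frac W{6\sqrt\nu}\cdot\frac1{6\sqrt\nu}\cdot\frac{\theta\nu}8\ge\frac{n\theta}{576}>6B.$$

This contradicts Lemma 4.3(ii). □

Since $n^\alpha\ge3500B$, and $n$ is polynomial in the size of $\Phi$, the two lemmas prove our second hardness result.

**Theorem 6.5** *Fix $0<\alpha<1/4$ and let $\zeta=1$. Consider SDO instances with blocks of order at most two that are given together with an optimal pair with zero duality gap and $X^*+S^*\preceq I$. It is NP-hard to distinguish between the following cases:*

(a) *every $\theta\le n^{-1/2-\alpha}$ is safe;*

(b) *no $\theta\in[n^{-1+\alpha},1/5]$ is safe.*

*Since $\alpha$ is arbitrary, the supremum of the safe values in $(0,1/5]$ cannot be approximated in polynomial time within a factor $n^{1/2-\alpha}$, for any fixed $\alpha>0$, unless $\mathrm P=\mathrm{NP}$.*

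## 7 Concluding remarks

The full-Newton step IIPM has iteration bounds of the same order for LO and SDO, but its test behaves differently in the two settings. In LO a polynomially long run settles the outcome. In SDO neither such a run nor, unless $\mathrm P=\mathrm{NP}$, any other polynomial-time computation does so. The exponent $-1$ in Theorem 6.5(b) cannot be lowered, because $1/(5n)$ is safe on all instances considered there.

The alarms caused by the kinks of Section 5 occur at accuracies far beyond those used in computation. Our results limit what can be certified in advance about a constant update, and they say nothing against the adaptive choice of $\theta$ suggested in [10].

Two questions remain open. We have not shown that the problem in Theorem 6.2 belongs to NP, so its exact complexity is unknown. We also do not know whether the thresholds in Theorem 6.5 can be replaced by constant multiples of $1/\sqrt n$ and $1/n$.
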